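\documentclass[preprint,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{result}{Result}

\begin{document}

\title{Minimal information loss in an expanding two-layer network with weakly tuned inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Del Prete and Treves evaluated the information about continuous+discrete stimuli that passes from $N$ gaussian input units to $M$ threshold-linear output units through random weights. Here we ask how much of the loss other weights could avoid when $M>N$. We work to leading order in the tuning amplitude, and allow any weights and thresholds that are independent of the tuning. If on average $(1-\Delta)N$ outputs are active, with $\Delta>0$, we prove an explicit lower bound on the relative loss, which depends only on $\Delta$ and $M/N$. For $M=2N$ the bound is exact at every $N$ and $\Delta$: it is attained by noiseless ON/OFF pairs along orthogonal directions, and by no other network. Without output noise, the minimal loss vanishes as $\Delta^3$, both for free thresholds at any fixed $M/N>1$ and for zero thresholds in large networks. Large networks with undiluted gaussian weights and a common threshold lose instead a fraction of order $\Delta^2$. The gain requires precise thresholds: independent logistic errors of fixed size restore the quadratic loss, up to a logarithm, for every choice of weights. Finally, for noiseless outputs of vanishing activity, gaussian weights transmit asymptotically as much as the best ones.
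\end{abstract}

\maketitle

\section{Introduction}

A population of neurons often projects to a larger one, in which only a fraction of the cells is active at any time. Information is lost in this step even if the receiving cells add no noise, since a silent cell reports only that its input was below threshold. It is natural to ask how much of this loss is imposed by the threshold, and how much is due to the connections.

In \cite{DT} the transfer was evaluated, in replica symmetry, for inputs tuned to an angle and to a discrete variable, and connected to threshold-linear outputs by independent gaussian weights. The loss was found to be governed by the output threshold and by the noise, and hardly at all by the structure of the stimulus. The statistics of the weights were not varied. Could other weights, equally ignorant of the tuning, do substantially better with the same number of outputs and the same activity? Which are the best? How precisely must such a network be built?

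We address these questions for $M>N$, in the limit of weak tuning, which gives the leading term of the large noise expansion considered in \cite{DT}. The main step is a differential inequality for the loss as a function of the threshold, valid for every matrix of weights. Its solution is a lower bound on the loss. Without output noise, this bound is the exact optimum when $M=2N$, and the same inequality shows that large gaussian networks miss the optimum by an unbounded factor as the mean number of active outputs rises to $N$. No replicas are used. The proofs are self-contained, apart from standard facts of probability and one quoted theorem on random samples.

\section{The model}

The stimulus consists of an angle $\vartheta$ and a label $s\in\{1,\dots,K\}$, independent and uniformly distributed. As in \cite{DT}, the input rates are
\begin{equation}
\eta_j=\tilde\eta_j(\vartheta,s)+\sigma X_j,\qquad
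\tilde\eta_j=\eta^0\left[\varepsilon^j_s\cos^{2m}\frac{\vartheta-\vartheta_j^0}{2}+(1-\varepsilon^j_s)\,\alpha\right],
\end{equation}
where $X$ is a standard gaussian vector in $\mathbb{R}^N$. The quenched variables are independent, the $\vartheta^0_j$ uniform and the $\varepsilon^j_s\in[0,1]$ identically distributed. We write $\Lambda$ for the quenched average of the variance of $\tilde\eta_j$ across stimuli, which is $\Lambda^1_\eta-\Lambda^2_\eta$ in \cite{DT}, and assume $\Lambda>0$. The output rates are
\begin{equation}
\xi_i=\Big[\xi_i^0+\sum_jW_{ij}\eta_j+\delta_i\Big]^+,\qquad i=1,\dots,M,
\end{equation}
with independent gaussian noises $\delta_i$ of variance $\sigma_\delta^2\ge0$.

By a \emph{network} we mean any choice of the $W_{ij}$ and $\xi^0_i$ in which each output has some nonzero weight. The choice may be fixed or quenched at random, but it must be independent of the tuning, of the stimulus and of the noises. Mutual information is computed for given quenched variables and then averaged. The relative loss is
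\begin{equation}
\cL=1-\lim_{\eta^0\to0}\frac{I(\{\xi_i\},\vartheta\otimes s)}{I(\{\eta_j\},\vartheta\otimes s)},
\end{equation}
with all other parameters fixed. Any limit $N\to\infty$ is taken afterwards.

From now on $\E$ denotes the average at $\eta^0=0$, where
\begin{equation}
\xi_i=[w_i\cdot X-\theta_i]^+,\qquad w_i=\sigma(W_{i1},\dots,W_{iN}),\qquad \theta_i=-\xi_i^0-\delta_i .
\end{equation}
Conditional averages are always conditional on the network as well. Let $a$ be the mean fraction of active outputs, and put
\begin{equation}
r=M/N>1,\qquad \Delta=1-ra .
\end{equation}
We call $\Delta$ the \emph{deficit}, and assume $\Delta>0$ unless otherwise stated. With $\phi$ the standard gaussian density and $H(t)=\int_t^\infty\phi$, we define two effective thresholds $t>t_c$ by
\begin{equation}
H(t)=a,\qquad H(t_c)=1/r. \label{ttc}
\end{equation}

\section{Analytical estimation of the information loss}

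We first express $\cL$ as a reconstruction error. Put $\mu=\tilde\eta/\sigma$. Relative to the case $\eta^0=0$, the distribution of the outputs has density
\[
\ell_\mu=\E\big[e^{\mu\cdot X-|\mu|^2/2}\,\big|\,\xi\big]=1+\mu\cdot\E[X|\xi]+O(|\mu|^2).
\]
By Jensen's inequality the remainder is bounded in $L^3$, uniformly over networks. Let $\psi(x)=x\ln x-x+1$, and let a bar denote the average across stimuli. The information, in nats, is $\overline{\E\psi(\ell_\mu)}-\E\psi(\overline{\ell_\mu})$. Since $|\psi(x)-(x-1)^2/2|\le|x-1|^3$ for $x\ge0$, it equals
\[
\tfrac12\,\overline{\E\big((\mu-\bar\mu)\cdot\E[X|\xi]\big)^2}+O\big((\eta^0)^3\big).
\]
Different inputs have independent tuning, and the quenched mean of $\mu_j$ does not depend on the stimulus. The quenched average of the covariance of $\mu$ across stimuli is therefore $\Lambda/\sigma^2$ times the identity, and the leading term of the information is $(\Lambda/2\sigma^2)\,\E|\E[X|\xi]|^2$. For the inputs the same calculation gives $N\Lambda/2\sigma^2$. Hence
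\begin{equation}
\cL=\frac1N\,\E\big|X-\E[X|\xi]\big|^2. \label{mmse}
\end{equation}
In this limit the loss is thus the same for continuous, discrete and mixed stimuli, whatever the network.

We now disclose the $\delta_i$ to the observer, which can only reduce the error, and shift all thresholds by $\tau$. Let $O_\tau$ consist of the $w_i$, the $\theta_i$ and the rates $[w_i\cdot X-\theta_i-\tau]^+$. Define
\[
\hat X_\tau=\E[X|O_\tau],\qquad L(\tau)=\frac1N\E|X-\hat X_\tau|^2 ,
\]
and let $z(\tau)$ be the deficit after the shift. Then $\cL\ge L(0)$ and $z(0)=\Delta$. For $h>0$, $O_\tau$ is a function of $O_{\tau-h}$. So $L$ is nondecreasing, and
\begin{equation}
\E|\hat X_{\tau-h}-\hat X_\tau|^2=N\,[L(\tau)-L(\tau-h)]. \label{pyth}
\end{equation}

Fix $\tau$. Let $V$ be the subspace orthogonal to the $w_i$ of all active units, $P$ the projector on $V$, and $\nu=\dim V$. Each active unit removes at most one dimension, so
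\begin{equation}
D(\tau):=\E\nu/N\ \ge\ z(\tau). \label{Dz}
\end{equation}
The active rates determine $X-PX$, while the silent units confine $PX$ to a convex polyhedron $\Omega\subset V$. Given $O_\tau$, almost surely $\Omega$ has positive volume and $PX$ has density $\varrho(x)\propto e^{-|x|^2/2}$ on it. Let $x_0$ be the mean of this density. The divergence of the field $(x-x_0)\varrho(x)$ is $[\nu-(x-x_0)\cdot x]\varrho(x)$. Integrating over $\Omega$ gives the sum rule
\begin{equation}
\nu-\E\big[|X-\hat X_\tau|^2\,\big|\,O_\tau\big]=\sum_F b_F\int_F\varrho , \label{sumrule}
\end{equation}
where $F$ runs over the facets of $\Omega$, and $b_F>0$ is the distance from $x_0$ to the plane of $F$. Both sides vanish if $\nu=0$ or $\Omega=V$. In particular $D\ge L$.

The right side of eq.~(\ref{sumrule}) can be compared with what is learned on lowering the thresholds. Call a unit \emph{new} if it is silent at $\tau$ and active at $\tau-h$, and put
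\[
U_h=\max_{i\ \rm new}\,[w_i\cdot(X-\hat X_\tau)]^+ ,
\]
with $U_h=0$ if no unit is new. Each facet $F$ is defined by some silent unit $i$ with $Pw_i\ne0$. In the layer of $\Omega$ of thickness $h/|Pw_i|$ along $F$, this unit is new and $U_h\ge|Pw_i|\,b_F-h$. Over compact subsets of the relative interiors of the facets, these layers are disjoint for small $h$. Exhausting the facets by such subsets, we see that $\liminf_{h\to0}\E[U_h|O_\tau]/h$ is at least the right side of eq.~(\ref{sumrule}). By Fatou's lemma,
\begin{equation}
\liminf_{h\to0}\ \E U_h/h\ \ge\ N(D-L). \label{Ulow}
\end{equation}

On the other hand, $w_i\cdot\hat X_{\tau-h}=w_i\cdot X$ for every unit active at $\tau-h$, and likewise at $\tau$. It follows that $\hat X_{\tau-h}-\hat X_\tau$ lies in $V$, and that for a new unit
\[
w_i\cdot(X-\hat X_\tau)=Pw_i\cdot(\hat X_{\tau-h}-\hat X_\tau).
\]
Therefore $U_h\le|\hat X_{\tau-h}-\hat X_\tau|\,(\sum_{i\ \rm new}|Pw_i|^2)^{1/2}$. We apply the Cauchy--Schwarz inequality and use eqs.~(\ref{pyth}) and (\ref{Ulow}). Wherever $L$ is differentiable, and hence for almost all $\tau$, we obtain
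\begin{equation}
(D-L)^2\le Q\,\frac{dL}{d\tau},\qquad
Q=\limsup_{h\to0}\frac1{Nh}\,\E\sum_{i\ \rm new}|Pw_i|^2 , \label{main}
\end{equation}
provided $Q$ is finite. Different estimates of $Q$ will give the different bounds below.

In each application $z(\tau)$ has a continuous positive derivative and rises from $1-r<0$ to $1$, so that $L$ can be regarded as a nondecreasing function of $z$. We shall use the following \emph{comparison rule}. Suppose that $dL/dz\ge G(z,L)$ almost everywhere on an interval, with $G$ nonincreasing in $L$. If a smooth function $y$ obeys $y'\le G(z,y)$, and $y\le L$ at the left end, then $y\le L$ throughout.

To see this, suppose $L(z_1)<y(z_1)$, and let $z_0$ be the supremum of the earlier points at which $L\ge y$. Monotonicity of $L$ gives $L(z_0)\ge y(z_0)$. It also gives $L(z_1)-L(z_0)\ge\int_{z_0}^{z_1}G(z,L)\,dz\ge y(z_1)-y(z_0)$, a contradiction.

\section{Solution for arbitrary connections}

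Dividing $w_i$ and $\theta_i$ by $|w_i|$ changes neither the loss nor the deficit at $\tau=0$. In this section we do so before shifting the thresholds. Then $|Pw_i|\le1$, and
\begin{equation}
Q\le\frac{dz}{d\tau}=\frac1N\sum_i\E\,\phi(\theta_i+\tau)\le g(z):=r\,\phi\Big(H^{-1}\Big(\frac{1-z}{r}\Big)\Big). \label{Qg}
\end{equation}
The last step is Jensen's inequality. Indeed $\phi\circ H^{-1}$ is strictly concave, because its derivative is the decreasing function $H^{-1}$. Eqs.~(\ref{Dz}), (\ref{main}) and (\ref{Qg}) give
\begin{equation}
\frac{dL}{dz}\ge\left(\frac{[z-L]^+}{g(z)}\right)^2 . \label{ode}
\end{equation}

The corresponding equation can be solved exactly. Write $z=1-rH(v)$ for $v\ge t_c$, so that $g=r\phi(v)=dz/dv$, and set
\begin{equation}
u=v-\frac{t_c\,g}{r\phi(t_c)-t_c\,z},\qquad L_*=z-gu. \label{u}
\end{equation}
The denominator is positive: this is clear for $t_c\le0$, while for $t_c>0$ one has $r\phi(t_c)>rt_cH(t_c)=t_c$. Using $dg/dv=-vg$ one finds $du/dv=1+vu-u^2$, and then $dL_*/dz=u^2$. At $v=t_c$ both $u$ and $L_*$ vanish. Afterwards $u>0$, since $du/dv=1$ at any zero of $u$. Thus $L_*$ satisfies (\ref{ode}) with equality, and the comparison rule applies.

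A simpler bound follows from $g\le r/\sqrt{2\pi}$, since with $g$ replaced by this constant the equation is solved by a hyperbolic tangent. We have proved:

\begin{result}
For every network with $M>N$ and $\Delta>0$, and every level of output noise,
\begin{equation}
\cL\ \ge\ L_*(\Delta)=\Delta-r\phi(t)\left[t-\frac{r\,t_c\,\phi(t)}{r\phi(t_c)-t_c\Delta}\right], \label{bound}
\end{equation}
with $t$ and $t_c$ given by eq.~(\ref{ttc}). Moreover,
\begin{equation}
\cL\ \ge\ \Delta-\frac{r}{\sqrt{2\pi}}\tanh\frac{\sqrt{2\pi}\,\Delta}{r}=\frac{2\pi}{3r^2}\,\Delta^3+O(\Delta^5). \label{cubic}
\end{equation}
\end{result}

For $M=2N$ one has $t_c=0$, and the bound (\ref{bound}) is $\Delta-2t\phi(t)=\int_{-t}^tx^2\phi(x)\,dx$. Consider the noiseless ON/OFF pairs $[\pm X_j-t]^+$. They reveal $X_j$ unless $|X_j|\le t$, in which case the best estimate is zero. Their loss is exactly the same integral.

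We check that no other fixed network attains it. If $\cL=L_*(\Delta)$, the difference $k=L-L_*$ is nonnegative for $0\le z\le\Delta$ and vanishes at $z=\Delta$. On this interval the right side of (\ref{ode}) is Lipschitz in $L$, so $k(z)\le C\int_z^\Delta k$. Gronwall's lemma gives $k=0$. Since $dL_*/dz>0$, all the inequalities leading to (\ref{ode}) must be equalities for $0<z<\Delta$. This has three consequences.

First, $dz/d\tau=g$. By strict concavity, all the normalized thresholds $\theta_i$ equal one nonrandom constant, so $\sigma_\delta=0$ and $\theta_i=t$.

Second, $Q=dz/d\tau$. If $w_j\ne\pm w_i$, the event that $i$ is new while $j$ is active has probability of order $h$, and on it $|Pw_i|^2\le1-(w_i\cdot w_j)^2$. Hence $w_i\cdot w_j=0$.

Third, $D=z$. The active rows are then almost surely linearly independent, so no row is repeated. We are left with $2N$ distinct unit vectors in $\mathbb{R}^N$, any two of which are orthogonal or opposite. Therefore:

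\begin{result}
For $M=2N$ and mean activity $a=H(t)<1/2$, the minimal loss over all networks and all levels of output noise is
\begin{equation}
\cL_{\min}=\int_{-t}^{t}x^2\phi(x)\,dx=\frac\pi6\,\Delta^3+O(\Delta^5). \label{exact}
\end{equation}
A fixed network attains it if and only if $\sigma_\delta=0$ and, up to positive gains, its outputs are $[\pm e_j\cdot X-t]^+$ for an orthonormal basis $e_1,\dots,e_N$.
\end{result}

The pairs remain optimal, up to a constant factor, when output noise is imposed. Suppose $|w_i|=1$, $\sigma_\delta\le1$ and $\xi_i^0=-t_0$ with $0<t_0\le1$, so that $\Delta$ is of order $t_0$. Removing the rectification can only reduce the loss, which gives $\cL\ge N^{-1}\Tr(1+\sum_iw_iw_i^T/\sigma_\delta^2)^{-1}\ge\sigma_\delta^2/(\sigma_\delta^2+2)$ for any such network with $M=2N$. Now take a pair, and let $\delta_*$ be the larger modulus of its two noises. An active member gives $X_j$ to within $\delta_*$, and if both are silent then $|X_j|\le t_0+\delta_*$. The pairs thus lose $O(\sigma_\delta^2+\Delta^3)$, which matches the two lower bounds.

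The cubic law can be attained for other values of $r$ too, with $\sigma_\delta=0$. Put $\rho=\min(r-1,1)$. Give $\rho N$ inputs an ON/OFF pair, and give each remaining input one output whose threshold tends to $-\infty$. Let the thresholds of any unused outputs tend to $+\infty$. Each pair then has deficit $\Delta/\rho$, and the loss tends to $\pi\Delta^3/6\rho^2+O(\Delta^5)$.

This uses different thresholds for different units, whereas in \cite{DT} they are equal. Suppose then that all thresholds are zero, so that $a=1/2$ and $M=2n$ with $n=(1-\Delta)N$. There are now too few outputs to give each input a pair, and ignoring the other $\Delta N$ inputs would cost $\cL=\Delta$. Instead we tilt the pairs. Let $Y$ be the vector of these other coordinates of $X$, and take the outputs
\begin{equation}
[\pm X_j+(\tan\omega)\,c_j\cdot Y]^+,\qquad j=1,\dots,n,
\end{equation}
where the vectors $c_j$ have independent centered gaussian entries of variance $1/(\Delta N)$.

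Given $Y$, each pair independently has both members active with probability $\pi^{-1}\arctan(\tan\omega\,|Y|/\sqrt{\Delta N})$, which tends to $\omega/\pi$ as $N\to\infty$. The sum of the two rates then reveals $c_j\cdot Y$. Choose $\pi\Delta/(1-\Delta)<\omega<\pi/2$. With probability tending to one there are at least $\Delta N$ such pairs. They determine $Y$, because the $c_j$ are in general position.

Once $Y$ is known, $X_j$ is known unless both members of its pair are silent, and in that case we estimate it by zero. If $Y$ is not determined we estimate all of $X$ by zero, which adds $o(1)$ to the loss. In the limit, the silent region of a pair is a wedge of half angle $\omega$ in a standard gaussian plane. The integral of $X_j^2$ over it is $(\omega-\sin\omega\cos\omega)/\pi\le2\omega^3/3\pi$. We let $\omega$ decrease to its lower limit, and pick $c_j$ that do at least as well as the average. The rows can be normalized, since the thresholds vanish. Together with eq.~(\ref{cubic}) this gives:

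\begin{result}
Let $\sigma_\delta=0$. For fixed $r>1$ and free thresholds, the infimum of the loss is of order $\Delta^3$ as $\Delta\to0$. For zero thresholds, rows of equal norm and $M=2(1-\Delta)N$ even, with fixed $\Delta<1/3$, there are networks with
\begin{equation}
\limsup_{N\to\infty}\cL\le\frac{2\pi^2}{3}\,\frac{\Delta^3}{(1-\Delta)^2}.
\end{equation}
This exceeds the lower bound (\ref{cubic}) by a factor that tends to $4\pi$ as $\Delta\to0$.
\end{result}

\section{Random connections and random thresholds}

\subsection{Gaussian weights}

Consider the undiluted ensemble of \cite{DT}, scaled so that the entries of the $w_i$ are independent centered gaussians of variance $1/N$. Let the thresholds be independent of the weights. Here we do not normalize the rows.

Given $X$, the field $Z_i=w_i\cdot X$ is gaussian with variance $q^2=|X|^2/N$. Hence $dz/d\tau\le r\phi(0)\,\E(1/q)$. If unit $i$ is silent, $P$ coincides with the projector $P_i$ defined by the other active units alone. This projector does not depend on $w_i$, and $\Tr P_i\le\nu+1$. Given $X$, $Z_i$ and the other units, the mean of $|P_iw_i|^2$ is at most $(Z_i^2/q^2+\Tr P_i)/N$. Since $\phi(x)$ and $x^2\phi(x)$ are both at most $\phi(0)$,
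\[
Q\le r\phi(0)\,\E\,\frac{\nu+2}{Nq}\le r\phi(0)\,(D+\epsilon_N),
\]
where $\epsilon_N=\E|1/q-1|+(2/N)\E(1/q)\to0$.

Now $(D-L)^2/(D+\epsilon_N)\ge D-\epsilon_N-2L$, so eqs.~(\ref{Dz}) and (\ref{main}) give
\[
\frac{dL}{dz}\ge\beta\,(z-\epsilon_N-2L),\qquad \beta=\frac{2\pi}{r^2\,\E(1/q)}\to\frac{2\pi}{r^2}.
\]
The function $y(z)=\beta z^2/(2+2\beta z)$ obeys $y'\le\beta(z-2y)$ for $z\ge0$. Comparison with $y(z-\epsilon_N)$ yields:

\begin{result}
For undiluted gaussian weights, thresholds independent of them, any output noise and $\Delta>0$, as $N\to\infty$ at fixed $r>1$,
\begin{equation}
\cL\ \ge\ \frac{\Delta^2}{r^2/\pi+2\Delta}-o(1). \label{gauss}
\end{equation}
\end{result}

The different exponent comes from the factor $|Pw_i|^2$ in $Q$. A random row has only a fraction $D$ of its squared length in the unobserved subspace. An ON or OFF unit about to fire lies entirely in it.

\subsection{Errors in the thresholds}

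Let the weights be arbitrary again, with $|w_i|=1$, and suppose that
\begin{equation}
\theta_i=\theta_i^0+\kappa\zeta_i,\qquad 0<\kappa\le1. \label{jitter}
\end{equation}
The quenched errors $\zeta_i$ are independent of each other and of everything else, with logistic distribution function $1/(1+e^{-x})$. They are known to the observer. The output noise, if any, is included in $\theta_i^0$.

Fix $X$, the $w_i$ and the $\theta^0_i$. The units are then active independently, with probabilities $p_i$. Lowering the thresholds by $h$ multiplies the odds of activity by $e^{h/\kappa}$. Given the active set, a silent unit is therefore new with probability at most $(e^{h/\kappa}-1)p_i$. It follows that
\begin{equation}
Q\le\frac{\E\,\Tr B}{\kappa N},\qquad B=PAP,\qquad A=\sum_ip_iw_iw_i^T. \label{QB}
\end{equation}

To bound $\Tr B$, we generate the active set in two stages. First each unit is selected with probability $1-(1-p_i)e^{p_i}\ge0$. Then units are added at independent Poisson rates $p_i$ for one unit of time, while $A$ stays fixed. The total probability of selection is $p_i$, as required.

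Let $f(x)=[x-b]^+$, with $b\ge0$. Adding a unit with $Pw_i\ne0$ replaces $P$ by $P'=P-\hat w\hat w^T$, where $\hat w=Pw_i/|Pw_i|$, and $B$ by $B'=P'BP'$. Take an orthonormal eigenbasis $e_l$ of $B'$ in the range of $P'$. By convexity of $f$,
\[
\Tr f(B')=\sum_lf(e_l\cdot Be_l)\le\sum_le_l\cdot f(B)e_l
=\Tr f(B)-\hat w\cdot f(B)\hat w .
\]
The decrease is at least $w_i\cdot f(B)w_i$, because $f(B)=Pf(B)P$ and $|Pw_i|\le1$. This holds trivially also when $Pw_i=0$. Thus $\Tr f(B)$ decreases at a mean rate of at least $\Tr[Bf(B)]\ge b\,\Tr f(B)$. It starts below $\sum_ip_i$, so its final mean is at most $e^{-b}\sum_ip_i$.

Now $\Tr B\le b\nu+\Tr f(B)$, and $\E\sum_ip_i\le N$ when $z>0$. Choosing $b=\ln(1/D)$ in eq.~(\ref{QB}), we obtain
\[
Q\le\frac{D}{\kappa}\left(1+\ln\frac1D\right).
\]
For $\Delta/2\le z\le\Delta$ the bracket is at most $\ln(6/\Delta)$. Let $L_0$ be the value of $L$ at $z=\Delta$. Using $(D-L)^2/D\ge D-2L\ge z-2L_0$ and $dz/d\tau\le r\phi(0)$, eq.~(\ref{main}) gives
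\[
\frac{dL}{dz}\ge\gamma\,(z-2L_0),\qquad \gamma=\frac{\kappa\sqrt{2\pi}}{r\ln(6/\Delta)}\le1.4 .
\]
Integration over this interval gives $L_0(1+\gamma\Delta)\ge3\gamma\Delta^2/8$. Hence:

\begin{result}
For any weights and any output noise, if the normalized thresholds have the independent errors (\ref{jitter}), and $r>1$, $\Delta>0$, the loss averaged over the errors obeys
\begin{equation}
\cL\ \ge\ \frac{\kappa\,\Delta^2}{3r\ln(6/\Delta)}. \label{jitbound}
\end{equation}
\end{result}

\subsection{What gaussian weights achieve}

We show next that the exponent 2 in eqs.~(\ref{gauss}) and (\ref{jitbound}) is correct. Take gaussian weights, $\sigma_\delta=0$ and $\theta_i=t_0+\kappa|w_i|\zeta_i$, where now $\kappa=0$ is allowed. Fix $r$ and $\kappa$, on which all constants may depend, and let $\Delta$ be the limiting deficit as $N\to\infty$. Since $\cL\le1$ we may assume $\Delta$ small, so that $t_0$ stays bounded.

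For $0<\lambda\le1$, let $T$ be the set of silent units with $\theta_i-Z_i\le\lambda$ and $|Z_i|\le C_0$. For suitable positive constants, independent of $\lambda$ and $\Delta$, the law of large numbers gives
\[
\nu\le2\Delta N,\qquad |T|\ge c_0\lambda N,\qquad \sum_{i\ \rm active}Z_i^2\ge c_0N,\qquad |X|^2\le2N
\]
with probability tending to one. For the first of these we use that the rows are in general position. With probability tending to one, moreover, the weight matrix has bounded operator norm, and each row has a component orthogonal to $X$ of length at least $1/2$.

Let $X'$ be any vector that gives the same outputs as $X$. Write $X'-X=\chi X+e$, with $e\perp X$. For the active units $\chi Z_i=-w_i\cdot e$, so $|\chi|\le C_1|e|/\sqrt N$. The units of $T$ must remain silent, so
\begin{equation}
w_i\cdot e\le\lambda+C_0C_1|e|/\sqrt N\qquad(i\in T). \label{silent}
\end{equation}

Condition on $X$, on all fields, thresholds and row norms, and on the active rows. The vector $e$ then lies in a fixed subspace of dimension at most $\nu$, the projection of $V$ orthogonally to $X$. The components of the silent rows orthogonal to $X$ have independent uniform directions $o_i$. For a given $e\neq0$, the event $o_i\cdot e\ge2(C_0C_1+1)|e|/\sqrt N$ has probability bounded below by a positive constant, for large $N$.

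We use the $\epsilon$-net theorem \cite{nets} in the following form. For each $p>0$ there is $C(p)$ such that $n\ge C(p)(\nu+1)$ independent samples from a distribution on $\mathbb{R}^\nu$ meet every half-space of probability at least $p$, with a probability that tends to one as $n\to\infty$, uniformly in $\nu$ and in the distribution.

Take $\lambda=C_2\Delta$ with $C_2$ large. With probability tending to one, every $e$ in the subspace then has $w_i\cdot e\ge(C_0C_1+1)|e|/\sqrt N$ for some $i\in T$. By eq.~(\ref{silent}) $|e|\le\lambda\sqrt N$, and so $|X'-X|^2\le C_3\Delta^2N$. Finally draw $X'$ independently from the conditional distribution of $X$, so that $\E|X'-X|^2=2N\cL$. The exceptional events contribute $o(N)$, by the Cauchy--Schwarz inequality. This proves $\limsup\cL\le C\Delta^2$.

Gaussian weights fare better when the output code is sparse. Take $\kappa=0$, $\sigma_\delta=0$ and threshold $t>0$, and estimate $X$ by a multiple of $S=\sum_{i\ \rm active}w_i$. Given $X$, the contributions of the $M$ units to $S$ are independent, each with mean $X\phi(t/q)/(Nq)$. Thus $\E\,X\cdot S/N\to r\phi(t)$ and $\E|S|^2/N\to r^2\phi(t)^2+ra$. With the standard bounds $ta\le\phi(t)\le(t+1/t)a$, the best multiple gives
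\begin{equation}
\liminf_{N\to\infty}\,(1-\cL)\ge\frac{x}{1+x},\qquad x=rat^2. \label{sparse}
\end{equation}

For any network with the same $r$ and $a$, eq.~(\ref{bound}) reads $1-\cL\le ra+r\phi(t)u$, with $u$ evaluated at $v=t$. Let $a\to0$ with $r>1$ varying arbitrarily, and pass to a subsequence on which $x$ has a limit. There are three cases.

If $x\to\infty$, which includes the case $\Delta\le0$, the right side of (\ref{sparse}) tends to one and cannot be improved.

If $x$ has a finite positive limit, then $ra\to0$ and $\ln r\sim t^2/2$, so $t_c/t\to1$. Inserting $r\phi(t_c)\le t_c+1/t_c$ and $\phi(t)\ge ta$ in eq.~(\ref{u}) gives $u\le t/(1+rat_c^2)$. The upper bound is then $(1+o(1))\,x/(1+x)$.

If $x\to0$, we use $u\le t+\phi(t)/(1-a)$. This is immediate for $t_c\ge0$, and follows from $r\phi(t_c)\ge|t_c|(r-1)$ for $t_c<0$. The upper bound is then $(1+o(1))\,x$. In summary:

\begin{result}
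Take undiluted gaussian weights, $\sigma_\delta=0$ and $N\to\infty$. With a common threshold, with or without the errors (\ref{jitter}), the loss for $\Delta>0$ is at most $C(r,\kappa)\Delta^2$. Without these errors, the information transmitted is within a factor $1+o(1)$ of that of the best network with the same $r$ and $a$, as $a\to0$, uniformly in $r>1$.
\end{result}

\section{Numerical results}

The gap between gaussian and optimal connections is already visible at moderate thresholds. Table~\ref{tab} evaluates eqs.~(\ref{exact}) and (\ref{gauss}) for $M=2N$, without output noise. We use the normalization $\sigma^2=C\sigma_J^2=1$ of \cite{DT}, for which $t=-\xi^0$. The first row has the threshold used in most of the figures of that paper. There gaussian weights lose at least three times the minimum, and in the last row at least sixteen times.

\begin{table}[h]
\begin{tabular}{cccc}
\hline
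$\xi^0$ & \quad$\Delta$\quad & \quad minimal loss\quad & \quad loss with gaussian weights\\
\hline
$-0.4$ & 0.311 & 0.0162 & $\ge0.050$\\
$-0.2$ & 0.159 & 0.00210 & $\ge0.015$\\
$-0.1$ & 0.080 & 0.000265 & $\ge0.0044$\\
\hline
\end{tabular}
\caption{Relative information loss for $M=2N$ and $\sigma_\delta=0$. The last column refers to $N\to\infty$.}
\label{tab}
\end{table}

\section{Discussion}

We have determined how far the information transfer of \cite{DT} can be improved by changing the connections, for weak tuning and an expanding layer. With noiseless outputs, the loss near the point where $N$ outputs are active can be reduced by exactly one power of the deficit, given free thresholds or a ratio $M/N=2$. At that ratio the best network is known exactly. Independent errors in the thresholds remove the gain, up to a logarithm, even when the observer knows them.

Earlier analyses of threshold-linear layers treated particular statistical ensembles of weights \cite{T95,ST98,DT}. For independent weights, replica formulas have since been proved for a broad class of output units \cite{BKMMZ}, a work that also discusses exact recovery from rectified outputs. Our estimates for gaussian weights serve as a comparison, and are not meant to refine those formulas.

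The closest optimization over all weights that we know is that of Shevchenko \emph{et al.} \cite{SKHM}. They minimize the reconstruction error of a gaussian vector for odd transfer functions and a linear decoder. For $M>N$ their bound is approached by randomly rotated tight frames. By eq.~(\ref{mmse}), our results concern the same source, with rectifying units and an unrestricted decoder. In this setting the optimum at $M=2N$ is rigid, and is unique up to rotations and gains.

ON/OFF pairs have appeared in several related roles. Their advantage for coding a scalar stimulus with two cells was studied in \cite{GSM}, and they are used in artificial networks \cite{crelu}. Opposite pairs also give injective rectifying layers of the minimal width $2N$ \cite{Puth}; the injectivity threshold for gaussian weights is studied in \cite{Xie}. Injectivity asks whether every input can be recovered exactly. Result 2 applies where recovery is impossible, and compares the pairs with all other networks of the same size and activity.

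Several of our tools are classical. Eq.~(\ref{mmse}) is a form of the expression of Fisher information through the conditional mean of the score, used for instance in \cite{BHO}. Eq.~(\ref{sumrule}) is gaussian integration by parts with a boundary term. The convexity step for $\Tr f(B)$ is Peierls' inequality, and the idea that randomly sampled rows control the others is familiar from matrix approximation \cite{Cohen}. The quadratic upper bound is in the spirit of consistent reconstruction from random polytopes \cite{PW}. The new step is the combination of the sum rule with the variation of the threshold, in eq.~(\ref{main}).

Some questions remain open. We do not know the exact optimum for $M\ne2N$, or whether the logarithm in eq.~(\ref{jitbound}) is needed. Nor do we know whether the cubic law can be reached with rows of equal norm and a fixed nonzero common threshold, where no unit can switch off just as its opposite switches on. Strong tuning, and weights learned from the tuning, are outside the present analysis.

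\end{document}
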